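# Inverting the gradient of deep ReLU networks in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

Known methods for reconstructing a training batch from its gradient take exponential time, need specially chosen weights, or do not guarantee exact recovery. This article removes all three restrictions for Gaussian-initialized ReLU networks with at least three hidden layers. For $n$ inputs with angular separation $\delta$, a polynomial-time algorithm recovers the batch exactly once the width is of order $n^2/\delta$ plus the input and output dimensions. The batch may be much larger than the input dimension. The gradient already determines the batch at width of order $n/\delta$, which is optimal at fixed depth up to a factor $\sqrt{\log n}$. At polynomial width the algorithm is stable, and it also recovers the inputs from the accumulated update of any number of gradient descent steps. The proofs build on the no-cancellation argument that Wang, He and Tao [21] used to analyze the training of diffusion models. For that training objective, a single gradient reveals the clean data even though the noise is kept secret.

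## 1 Introduction

In federated learning, clients keep their data and send gradients to a server. Experiments beginning with [23] show that the data can often be reconstructed from these gradients. The basic theoretical question concerns an honest server, which does not tamper with the weights:

*Can a whole batch be recovered exactly and in polynomial time from one gradient of a randomly initialized ReLU network, and how wide must the network be?*

Two results frame the question. Dimitrov et al. [9] recover batches exactly, in time exponential in the batch size. Wang, Lee and Lei [22] recover small batches approximately in polynomial time, with weights partly chosen by the server. They ask for lower bounds or sharper upper bounds on the width, and for algorithms that take advantage of depth.

The obstacle is that a gradient is a sum over samples, whose terms may cancel or mix. The same obstacle arises in optimization. To bound the gradient of the denoising score matching loss from below, Wang, He and Tao [21] single out the largest term and freeze the activation patterns. They then use the Gaussian read-out weights, together with the angle between two half-spaces, to rule out cancellation by the other terms. We read this as a statement about privacy: a sample that cannot be cancelled cannot be hidden. We carry out the argument for all linear combinations of the samples, and then for quadratic ones. This gives the following results.

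- We give a polynomial-time algorithm that inverts one gradient exactly, for a general loss and with no restriction of the batch size by the input dimension (Theorem 1).
- We determine the width at which the gradient identifies the batch, up to a factor $\sqrt{\log n}$ at fixed depth (Theorem 2).
- We prove that the algorithm tolerates perturbations (Theorem 3) and recovers the inputs after any number of training steps (Theorem 4).
- We recover the clean training data of a diffusion model with no separation assumption on those data (Corollary 1).

Appendix A lists what remains open.

### 1.1 Related works

**Gradient inversion.** The rows of a weight gradient lie in the span of the inputs to that layer, a fact used in [5, 9] among others. SPEAR [9] unmixes the first-layer gradient by an exponential search over zero patterns. SPEAR++ [3] replaces the search by dictionary learning and is validated experimentally. Both need linearly independent inputs, although they are not confined to initialization. The tensor method of [22] sets all output weights equal and handles deep ReLU networks by planting identity blocks. Its discussion of Gaussian hidden layers assumes a Lipschitz inverse of the feature map. Exact attacks are also known for a server that designs the weights [8, 10]. In contrast, Theorem 1 concerns the usual initialization and is both exact and efficient.

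*Table 1: Guarantees for batch size $n$, input dimension $d$ and width $m$.*

| | Weights | Batch | Recovery | Time |
|---|---|---|---|---|
| [22] | partly designed | linearly independent, $n\le\tilde O(d^{1/4})$ | error $\tilde O(\sqrt{d/m})$ | polynomial |
| [9] | unmodified | linearly independent, $n\le\min(d,m)$ | exact | exponential in $n$ |
| Theorem 1 | Gaussian | $\delta$-separated, $n^2\le c\delta m$ | exact | polynomial |

**Uniqueness and trained weights.** Pan et al. [17] obtain reconstruction when samples have neurons that they alone activate. They and Suliman et al. [19] also construct distinct batches with equal gradients in narrow networks. Theorem 2 needs no such neurons and gives nearly matching bounds in $n$ and $\delta$. For trained weights, guarantees are known at infinite width [16], for random-feature models [14, 20], and for two-layer polynomial networks [18]. Theorem 4 gives a polynomial-time guarantee for deep ReLU networks of finite width.

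**Techniques.** Detecting a single ReLU unit through a quadratic identity, linearizing, and diagonalizing the solution space is due to Ge et al. [11], who used moment identities to learn two-layer networks. See [4] for exact recovery in that problem and [15] for the diagonalization. We use a pointwise identity with neurons in the role of samples. We also use the disjoint-region argument of Zou and Gu [24], the sign symmetrization of Hanin and Nica [12], the matching loss of [2], and Gaussian conditioning on the forward pass, as in [6]. From [21] we take the method only, and all no-cancellation statements are proved here.

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $s_n(\cdot)$ for the $n$th largest singular value, and $c,C$ for positive universal constants. The ReLU is $\sigma$, and $\sigma'(t)=\mathbf 1_{t\ge0}$. Nonzero vectors $v_1,\dots,v_n$ are *$\delta$-separated* if $\sin\angle(v_i,v_j)\ge\delta$ for all $i\ne j$. Throughout, $\delta\in(0,1]$ and $\eta\in(0,1/2)$.

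## 2 Basics of gradient inversion

### 2.1 Forward and backward passes

**Architecture.** As in [1, 21], the network is
$$S(x)=W_{L+1}\sigma(W_L\cdots\sigma(W_1\sigma(W_0x))),$$
with $W_0\in\mathbb R^{m\times d}$, $W_1,\dots,W_L\in\mathbb R^{m\times m}$ and $W_{L+1}\in\mathbb R^{p\times m}$. We assume $L\ge2$.

**Initialization.** All entries are independent centered Gaussians. The variance is $2/m$ in $W_0,\dots,W_L$ and $1/p$ in $W_{L+1}$.

**Gradient.** For inputs $x_1,\dots,x_n$, define
$$q_{i,-1}=x_i,\qquad q_{i,\ell}=\sigma(W_\ell q_{i,\ell-1}),\qquad D_{i,\ell}=\operatorname{diag}\sigma'(W_\ell q_{i,\ell-1}),$$
$$B_{i,L+1}=I_p,\qquad B_{i,\ell}=B_{i,\ell+1}W_{\ell+1}D_{i,\ell}.$$
Let $Q_\ell=[q_{1,\ell},\dots,q_{n,\ell}]$, and let $P_\ell=\sigma'(W_\ell Q_{\ell-1})$ be the matrix of activation patterns. For $\rho=(\rho_1,\dots,\rho_n)\in(\mathbb R^p)^n$, put
$$E_\ell(\rho)=[B_{1,\ell}^\top\rho_1,\dots,B_{n,\ell}^\top\rho_n],\qquad G_\ell(\rho)=E_\ell(\rho)Q_{\ell-1}^\top.\tag{1}$$
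Consider a differentiable loss $\sum_i f(S(x_i),y_i)$ with *residuals* $r_i=\nabla_1f(S(x_i),y_i)$. Its gradient in $W_\ell$ is $G_\ell:=G_\ell(r)$. The server knows the weights and observes $G_1$ and $G_2$.

### 2.2 What can be recovered

Permuting the samples does not change (1). Neither does replacing $(x_i,r_i)$ by $(tx_i,r_i/t)$ with $t>0$. We call batches related by these operations *equivalent*.

The scale is fixed if the inputs have known norm or a constant bias coordinate. The labels then follow from the residuals: $y_i=S(x_i)-r_i$ for the square loss, and $y_i=\operatorname{softmax}(S(x_i))-r_i$ for cross-entropy.

## 3 Reconstruction analysis for deep ReLU networks

### 3.1 Exact inversion

**Assumption 1** (On the batch). *The batch has size $n\ge2$, is independent of the weights, and satisfies:*

1. *Separation: the inputs are $\delta$-separated.*
2. *Residuals: almost surely, $r_i\neq0$ whenever $q_{i,L}\ne0$.*

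Conditions of this kind are unavoidable, since inputs on a common ray merge and a sample with zero residual does not enter the gradient. The second condition always holds for cross-entropy with one-hot labels. It also holds for the square loss, because $S(x_i)$ has a density given $q_{i,L}\ne0$.

**Algorithm 1.** The input consists of $W_0,W_1$, the batch size $n$, and the observed matrices $G_1,G_2$.

1. Let $V_0,V_1\in\mathbb R^{m\times n}$ contain the top $n$ right singular vectors of $G_1,G_2$ respectively.
2. Let $(u_k,v_k)\in\mathbb R^n\times\mathbb R^n$ be the $k$th row of $\sqrt m\,[V_1,\;W_1V_0]$, projected onto the unit ball. For $n\times n$ matrices $A=A^\top$ and $M$, set
$$\mathcal A(A,M)=m^{-1/2}\big(u_k^\top Au_k-u_k^\top Mv_k\big)_{k\le m}.$$
Let $\mathcal K$ be spanned by the eigenvectors of $\mathcal A^*\mathcal A$ with the $n$ smallest eigenvalues.
3. Draw independent standard Gaussian elements $(A_1,M_1),(A_2,M_2)$ of $\mathcal K$. Compute unit eigenvectors $t_1,\dots,t_n$ of $M_1^\top M_2^{-\top}$. Set $\hat q_i=\pm V_0t_i$, with the sign for which $\|\sigma(\hat q_i)\|\ge\|\sigma(-\hat q_i)\|$.
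4. Minimize the convex function $\frac12\|\sigma(W_0x)\|^2-\langle\hat q_i,W_0x\rangle$. Return the normalized minimizer $\hat x_i$.

**Theorem 1** (Exact inversion). *Under Assumption 1, suppose that*
$$m\ge C\Big(d+p+\frac{n^2+\log(L/\eta)}{\delta}\Big).$$
*With probability at least $1-\eta$, we have $n=\operatorname{rank}G_1$, and Algorithm 1 returns exactly the vectors $x_i/\|x_i\|$ in some order. For these inputs, the linear system $G_1(\rho)=G_1$ has the unique solution $\rho_i=\|x_i\|r_i$. The batch is thus recovered up to equivalence.*

For exact gradients, Step 1 only needs orthonormal bases of the row spaces, Step 2 computes a kernel, and Step 4 is a linear system (Lemma 5). Algorithm 1 then costs $O(m^2n+mn^4+nmd^2)$ real arithmetic operations and one $n\times n$ eigendecomposition.

**Remark 1** (The role of depth). The first-layer gradient has rank at most $d$, which is why [9] needs $n\le d$. In a wide hidden layer, the features of separated inputs are linearly independent however small $d$ is. Moreover, $G_1$ and $G_2$ show the same neurons before and after a ReLU. Further layers cost only the term $\log L$.

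**Main technical steps for proving Theorem 1.** We first show that no combination of the backward signals cancels. Hence $G_1$ and $G_2$ reveal the full spans of $Q_0$ and $Q_1$. Each sample then contributes one solution of $\mathcal A=0$, through the identity $\sigma(t)^2=t\sigma(t)$. A second no-cancellation argument shows that these $n$ solutions span the kernel, and Step 3 separates them. The details are in Appendix B.

### 3.2 The width threshold for uniqueness

**Theorem 2.** *(a) Under Assumption 1, suppose that*
$$m\ge C\Big(d+p+\frac{n+\log(L/\eta)}{\delta}\Big).\tag{2}$$
*With probability at least $1-\eta$, every batch of at most $n$ pairs $(x_j',r_j')\in\mathbb R^d\times\mathbb R^p$ that produces $G_1$ and $G_2$ is equivalent to the true batch.*

*(b) Let $n\ge2$, $d\ge n+1$ and $\delta\le c$. Consider the $\delta$-separated inputs $x_i=e_{n+1}+\delta e_i$, with any labels and the square loss. Suppose that*
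$$CL^2\log(nL)\le m\le\frac{cn}{L\delta\sqrt{\log n}}.$$
*With probability at least $0.9$, a continuum of inequivalent batches of size $n$, with labels in $\mathbb R^p$, has the same gradient as the true batch in every layer.*

In (a), the competing batch may be chosen with knowledge of the weights and need not be separated. So a batch of the same size cannot be forged exactly. For fixed $L$ and $\eta$, with $d=n+1$ and $p\le n$, the two bounds differ by a factor $O(\sqrt{\log n})$. Part (b) also shows that the dependence on $\delta$ in Theorem 1 is optimal.

### 3.3 Full error analysis

In this subsection the inputs are $\delta$-separated unit vectors, $n\ge2$, and
$$\Lambda=\frac{2ndpL\log m}{\delta\eta}.$$

**Theorem 3** (Stability). *Let $m\ge\Lambda^C$. With probability at least $1-\eta$ over the weights, the following holds for every $\rho$ with all $\rho_i\ne0$ and every $\varepsilon\le\Lambda^{-C}$. If*
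$$\|\hat G_\ell-G_\ell(\rho)\|\le\varepsilon\sqrt m\,\min_i\|\rho_i\|,\qquad \ell=1,2,$$
*then, with probability at least $1-\eta$ over Step 3, Algorithm 1 applied to $\hat G_1,\hat G_2$ achieves $\max_i\|\hat x_i-x_i\|\le\Lambda^C\varepsilon$ after relabeling.*

Clients often take several steps before reporting. Let the labels be fixed, with $\|y_i\|\le\Lambda$. Run gradient descent with step size $h$ on $\frac12\sum_i\|S(x_i)-y_i\|^2$, updating $W_1,\dots,W_L$ as in [1, 21].

**Theorem 4** (Inversion after training). *Let $m\ge\Lambda^C$ and $0<h\le p/(8nLm)$, and fix any $K\ge1$. Apply Algorithm 1, with the initial weights, to $\hat G_\ell=W_\ell^{(K)}-W_\ell^{(0)}$ for $\ell=1,2$. With probability at least $1-\eta$, after relabeling,*
$$\max_i\|\hat x_i-x_i\|\le\Lambda^Cm^{-1/6}.$$

The bound does not depend on $K$. The new difficulty is that the residuals of one sample might cancel over time. In [21], a Gaussian label keeps a residual from being cancelled. Here the labels are arbitrary, and the Gaussian initial output plays that role.

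## 4 Consequences for diffusion models

Let $x_1,\dots,x_n\in\mathbb R^d$ be clean data. A client chooses noise levels $\bar\sigma_1,\dots,\bar\sigma_N\ge\bar\sigma_{\min}>0$ and independent vectors $\xi_{ij}\sim\mathcal N(0,I_d)$. The objective of [21], with the bias coordinate written out, is
$$\frac12\sum_{i,j}\beta(\bar\sigma_j)\,\|\bar\sigma_jS(X_{ij})+\xi_{ij}\|^2,\qquad X_{ij}=(x_i+\bar\sigma_j\xi_{ij},\ \bar\sigma_j,\ 1).\tag{3}$$
The server knows the positive weighting function $\beta$. It knows neither the noise nor the chosen levels. Attacks in this situation were studied experimentally in [13].

**Corollary 1.** *Suppose that $\|x_i\|\le\sqrt d$, $nN\ge2$, $d\ge C\log(nN/\eta)$, and*
$$m\ge C\Big(d+\frac{n^2N^2+\log(L/\eta)}{\min(\bar\sigma_{\min},1)}\Big).$$
*With probability at least $1-\eta$, all clean data points can be recovered exactly in polynomial time from one gradient of (3) at initialization.*

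The clean points may be arbitrarily close or even equal. As in [21], the noise takes the place of a separation assumption.

# Appendix

## A Conclusions and limitations

**Conclusions.** One gradient of a wide, Gaussian-initialized deep ReLU network can be inverted exactly in polynomial time. The absence of cancellation that makes such a network trainable also exposes each of its samples.

**Limitations.** We treat fully connected networks with at least three hidden layers, starting from known random weights. We do not know whether efficient inversion is possible between the widths $n/\delta$ and $n^2/\delta$. The lower bound uses real-valued labels. The exponents in Theorems 3 and 4 are not optimized, and those two theorems recover the inputs only.

## B Proofs for exact inversion

Below, "with high probability" means with failure probability $O(\eta)$. Rescaling $\eta$ changes only the constants in the theorems.

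**Proof of Theorem 1.** We work on the events of Lemmas 1 and 5 below. Then $V_0,V_1$ are orthonormal bases of the column spaces of $Q_0,Q_1$. The argument applies to any such bases.

Divide the $i$th columns of both $Q_0$ and $Q_1$ by $\sqrt2\|q_{i,0}\|$, and call the results $\bar Q_0,\bar Q_1$. Then $\bar Q_1=\sigma(W_1\bar Q_0)$, and $\bar Q_\ell=V_\ell T_\ell$ with $T_\ell$ invertible. Let $z_k\in\mathbb R^n$ be the $k$th row of $\sqrt m\,W_1\bar Q_0$. Given $W_0$, the $z_k$ are independent $\mathcal N(0,\Sigma)$ vectors. Here $\Sigma$ is the Gram matrix of the unit vectors $q_{i,0}/\|q_{i,0}\|$, which are linearly independent and $c\delta$-separated.

The projection in Step 2 multiplies each coordinate of $\mathcal A$ by a positive number, so it does not affect the kernel. Before the projection, $z_k=T_0^\top v_k$ and $\sigma(z_k)=T_1^\top u_k$. Write $A=T_1A'T_1^\top$ and $M=T_1M'T_0^\top$. Since $z=\sigma(z)-\sigma(-z)$ and $\sigma(t)\sigma(-t)=0$, we get $u_k^\top Au_k-u_k^\top Mv_k=\varphi_{a,b}(z_k)$, where
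$$\varphi_{a,b}(z)=\sum_{i\le j}a_{ij}\sigma(z^{i})\sigma(z^{j})+\sum_{i\ne j}b_{ij}\sigma(z^{i})\sigma(-z^{j}).\tag{4}$$
Here $z^i$ is the $i$th coordinate of $z$, and
$$a_{ii}=A'_{ii}-M'_{ii},\qquad a_{ij}=2A'_{ij}-M'_{ij}-M'_{ji}\ \ (i<j),\qquad b_{ij}=M'_{ij}.\tag{5}$$

There are fewer than $2n^2$ coefficients. By Lemmas 3 and 4, with high probability only $(a,b)=0$ makes $\varphi_{a,b}(z_k)$ vanish for all $k$. By (5), this means that $A'=M'$ is diagonal. Hence
$$\mathcal K=\ker\mathcal A=\{(T_1\Delta T_1^\top,\ T_1\Delta T_0^\top):\Delta\text{ diagonal}\}.\tag{6}$$

The two draws in Step 3 correspond to independent diagonal matrices $\Delta_1,\Delta_2$ with nondegenerate Gaussian diagonals, and
$$M_1^\top M_2^{-\top}=T_0\Delta_1\Delta_2^{-1}T_0^{-1}.\tag{7}$$
The eigenvalues are almost surely distinct, so the $t_i$ are multiples of the columns of $T_0$. Features are nonnegative, so the sign rule gives $\hat q_i=q_{i,0}/\|q_{i,0}\|$ after relabeling. Lemma 5 then gives $\hat x_i=x_i/\|x_i\|$.

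Finally, $\rho\mapsto G_1(\rho)$ is injective, because $Q_0$ has rank $n$ and each $B_{i,1}$ has rank $p$. ∎

### B.1 Absence of cancellation in the gradient

**Lemma 1.** *Under Assumption 1 and (2), the following hold with high probability. The vectors $q_{i,0}$ are $c\delta$-separated, each $B_{i,1}$ has rank $p$, and $Q_0,Q_1,E_1(r),E_2(r)$ have rank $n$. In particular, for $\ell=1,2$, the row space of $G_\ell$ is the column space of $Q_{\ell-1}$.*

**Proof. Step 1: a layer preserves separation.** Let $x,x'$ be $\delta$-separated unit vectors, and let $W$ have $m$ independent $\mathcal N(0,\frac2mI)$ rows $w$. If $\angle(x,x')\le\pi/2$, keep the rows with $\langle w,x\rangle>0$ and $\langle w,x'\rangle>0$. Otherwise keep those with $\langle w,x\rangle>0>\langle w,x'\rangle$. Call the resulting matrix $W'$.

In the plane of $x$ and $x'$, the selected wedge contains a quadrant. The second-moment matrix of a standard Gaussian over a quadrant has least eigenvalue $\frac14-\frac1{2\pi}>0$. By Bernstein's inequality, with probability $1-Ce^{-cm}$ we have $\|Wx\|\le2$ and $\|W'y\|\ge c\|y\|$ for all $y$ in that plane.

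For every real $t$, the norm $\|\sigma(Wx)-t\sigma(Wx')\|$ is then at least $c\|x-tx'\|\ge c\delta$ in the first case and at least $c$ in the second. Apply this to all ordered pairs in two successive layers. The columns of $Q_0$ and of $Q_1$ are $c\delta$-separated with high probability.

**Step 2: forward ranks.** Split the neurons of each layer into two halves. For $\ell\in\{0,1,2\}$, condition on the lower layers and apply Lemmas 2 and 4. With high probability, the first half of the rows of $Q_\ell$ has rank $n$, and so does the second half of the rows of $P_\ell$.

**Step 3: each backward signal survives.** Given $q_{i,\ell-1}\ne0$, the number of active neurons in layer $\ell$ is $\operatorname{Bin}(m,1/2)$. With high probability, all these numbers are at least $m/4\ge p$.

Fix deterministic patterns $D_1,\dots,D_L$ with at least $p$ ones each. Some $p\times p$ minor of $W_{L+1}D_LW_L\cdots W_2D_1$ is a nonzero polynomial in the weights, as one sees by routing $p$ disjoint paths. There are finitely many patterns, so almost surely all these products have rank $p$. Thus $B_{i,1}$ has rank $p$ and $B_{i,1}^\top r_i\ne0$. It follows that $B_{i,\ell+1}^\top r_i\ne0$ for $\ell=1,2$.

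**Step 4: decoupling.** Fix $\ell\in\{1,2\}$. Condition on $W_{\ell+1}Q_\ell$ and on all weight matrices other than $W_{\ell+1}$. This fixes all features, patterns and residuals, and hence the vectors $b_i=B_{i,\ell+1}^\top r_i$. We may assume that the $b_i$ are nonzero and that Step 2 holds, since the conditioning determines these events.

Let $\omega_k$ be the columns of $W_{\ell+1}$ in the second half. Any values of these columns are compatible with the given $W_{\ell+1}Q_\ell$, because the first half of $Q_\ell$ has rank $n$. They therefore have a joint conditional density. Now
$$E_\ell(r)_{ki}=(P_\ell)_{ki}\langle\omega_k,b_i\rangle.$$
Set all $\omega_k$ equal to one vector $\omega$ with $\langle\omega,b_i\rangle\ne0$ for every $i$. The second half of $E_\ell(r)$ becomes the second half of $P_\ell$ times an invertible diagonal matrix. So some $n\times n$ minor is a nonzero polynomial in the $\omega_k$, and it is almost surely nonzero. ∎

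### B.2 Geometric ideas used in the proof

**Lemma 2** (Linear combinations). *Let $v_1,\dots,v_n$ be $\delta$-separated unit vectors, $g$ a standard Gaussian vector, and $\psi\in\{\sigma,\sigma'\}$. For $a\ne0$, the function $F(g)=\sum_ia_i\psi(\langle g,v_i\rangle)$ satisfies*
$$\mathbb P(F\ne0)\ge c\delta,\qquad \mathbb EF^2\ge c(\delta/n)^3\|a\|^2.$$

**Proof.** Discard the indices with $a_i=0$. Let $s$ indices remain, and put $\tau=\delta/(8s)$. For an independent copy $g'$ of $g$, each vector $g(t)=g\cos t+g'\sin t$ is standard Gaussian. With $\zeta_i=(\langle g,v_i\rangle,\langle g',v_i\rangle)$, write $\langle g(t),v_i\rangle=\|\zeta_i\|\sin(t-t_i)$.

The distance from $t_i$ to $t_j+\pi\mathbb Z$ is the angle between the lines through $\zeta_i$ and $\zeta_j$. The component of $\zeta_j$ perpendicular to $\zeta_i$ is a centered Gaussian with standard deviation at least $\delta$. It is independent of the parallel component, whose mean absolute value is at most $\sqrt2$. So this angle is at most $\tau$ with probability at most $2\tan\tau/(\sqrt\pi\,\delta)\le2\tau/\delta$.

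Call $i$ *good* if $\|\zeta_i\|\ge1$ and this angle exceeds $\tau$ for every $j\neq i$. Each $i$ is good with probability at least $e^{-1/2}-1/4>1/3$. The arcs $I_i=\{|t-t_i|<\tau/2\}$ of the good indices are disjoint. On such an arc only the $i$th unit switches. With $u=t-t_i$, the function $F(g(t))$ there has the form
$$\alpha+a_i\mathbf 1_{u\ge0}\qquad\text{or}\qquad\alpha\sin u+\beta\cos u+a_i\|\zeta_i\|\sigma(\sin u).$$
The analytic expressions on the two halves of the arc differ. Hence $F\neq0$ almost everywhere on at least one half. Averaging over $t$ gives $\mathbb P(F\ne0)\ge s\tau/(12\pi)=c\delta$.

In the first case, $\int_{I_i}F^2\ge a_i^2\tau/4$. In the second, the even part of $F$ in $u$ is $(\beta+\frac12a_i\|\zeta_i\|\,|\tan u|)\cos u$. Its squared integral is at least $ca_i^2\tau^3$ for every $\beta$. Summing over good $i$ and taking expectations proves the second bound. ∎

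**Lemma 3** (Quadratic combinations). *Let $z\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is the Gram matrix of $\delta$-separated unit vectors and has least eigenvalue $\lambda>0$. For $(a,b)\ne0$, the function (4) satisfies*
$$\mathbb P(\varphi_{a,b}(z)\ne0)\ge\frac{\delta}{2\pi},\qquad\big(\mathbb E\varphi_{a,b}(z)^2\big)^{1/2}\ge c\delta\lambda\|(a,b)\|_\infty.$$

**Proof.** Write $\varphi=\varphi_{a,b}$, and single out a term $\gamma\,\sigma(z^i)\sigma(\pm z^j)$ with the largest $|\gamma|$. Let $U=\{z^i>0,\ \pm z^j>0\}$. Two half-spaces whose normals make an angle $\theta$ intersect in Gaussian measure $(\pi-\theta)/(2\pi)$. Therefore $\mathbb P(U)\ge\delta/(2\pi)$.

On each open orthant in $U$, the function $\varphi$ is a quadratic form. No other term of (4) contributes to the monomial $z^iz^j$ there. The form is thus nonzero, and it vanishes with probability zero. This proves the first bound.

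Put $v=\frac12\sqrt\lambda\,e_i$ and $v'=\pm\frac12\sqrt\lambda\,e_j$. These shifts do not change the orthant of a point of $U$. So on $U$,
$$|\varphi(z+v+v')-\varphi(z+v)-\varphi(z+v')+\varphi(z)|\ge|\gamma|\lambda/4.$$
For $\|w\|^2\le\lambda$, a Gaussian change of measure and Cauchy–Schwarz give
$$\mathbb E|\varphi(z+w)|\le e^{w^\top\Sigma^{-1}w/2}(\mathbb E\varphi^2)^{1/2}\le e^{1/2}(\mathbb E\varphi^2)^{1/2}.$$
Taking expectations in the preceding inequality proves the second bound. ∎

**Lemma 4.** *Suppose that a random vector $\phi\in\mathbb R^s$ satisfies $\mathbb P(\langle a,\phi\rangle\ne0)\ge\kappa$ for every $a\ne0$. Then $C(s+\log(1/\eta))/\kappa$ independent copies span $\mathbb R^s$ with probability at least $1-\eta$.*

**Proof.** While the span is proper, the next copy enlarges it with conditional probability at least $\kappa$. Compare with a binomial variable and apply Chernoff's bound. ∎

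### B.3 Inversion of the first layer

**Lemma 5.** *If $m\ge C(d+\log(1/\eta))$, then with high probability*
$$\Phi_u(x)=\tfrac12\|\sigma(W_0x)\|^2-\langle u,W_0x\rangle$$
*is $\frac18$-strongly convex for every $u$. Its minimizer is $8\|W_0\|$-Lipschitz in $u$. If $u=\sigma(W_0x_*)$ with $x_*\ne0$, the minimizer is $x_*$. This is also the only solution of the equations $(W_0x)_k=u_k$ for $k\in\operatorname{supp}u$.*

**Proof.** For $x\ne0$ and a unit vector $v$, consider the set $\{w:\langle w,x\rangle>0,\ |\langle w,v\rangle|\ge(2m)^{-1/2}\}$. By the symmetry $w\mapsto-w$, a row $w_k$ of $W_0$ lies in it with probability $\frac12\mathbb P(|\mathcal N(0,1)|\ge\frac12)>0.3$. These sets have VC dimension $O(d)$. So with high probability each contains at least $m/4$ rows, and
$$\sum_{k:\langle w_k,x\rangle>0}\langle w_k,v\rangle^2\ge\tfrac18.$$
The function $\Phi_u$ is $C^1$ and piecewise quadratic. The left side is its second derivative almost everywhere along any line with direction $v$, which proves strong convexity. The other claims follow from this inequality and $\nabla\Phi_u(x)=W_0^\top(\sigma(W_0x)-u)$. ∎

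## C Proofs for the width threshold

**Proof of Theorem 2(a).** Work on the events of Lemmas 1 and 5. Keep the notation $\bar Q_\ell,z_k$ of Appendix B, and put $f_k=(\sigma(z_k),\sigma(-z_k))\in\mathbb R^{2n}$. In Steps 1 and 2 we condition only on $W_0$.

**Step 1.** Almost surely, for every $\gamma\in\mathbb R^{2n}$, fewer than $2n$ indices $k$ satisfy
$$\langle\gamma,f_k\rangle=0\quad\text{and}\quad\operatorname{supp}\gamma\cap\operatorname{supp}f_k\ne\emptyset.\tag{8}$$
Suppose that $2n$ indices do, and let $J=\operatorname{supp}\gamma$. Their restrictions $f_k|_J$ are nonzero. They lie in a hyperplane of $\mathbb R^J$ that contains no coordinate vector. So one of them lies in the span of the others, and that span contains no coordinate vector.

Now fix $J$ and the indices. Given the other vectors and its own sign pattern, a nonzero $f_k|_J$ has a density on a coordinate subspace. A span containing no coordinate vector meets that subspace in a proper subspace, which has probability zero. There are finitely many choices of $J$ and the indices, so the claim follows.

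**Step 2.** For $i\le n$ and $j\in\{1,\dots,2n\}\setminus\{n+i\}$, coordinates $i$ and $j$ of $f_k$ are both positive with probability at least $c\delta$. By (2) and Chernoff's bound, with high probability this happens at $4n$ or more neurons for every such pair.

**Step 3.** Consider a competing batch. Since $G_1$ and $G_2$ have rank $n$, it has exactly $n$ samples. Its features in layers $0$ and $1$ form bases of the column spaces of $Q_0$ and $Q_1$. For one of its inputs $x'$, write these features as $\bar Q_0\beta$ and $\bar Q_1\alpha$, with $\alpha\ne0$. Then $\langle\alpha,\sigma(z_k)\rangle=\sigma(\langle\beta,z_k\rangle)$ for all $k$. The identity $\sigma(t)(\sigma(t)-t)=0$ gives
$$\langle\gamma,f_k\rangle\langle\gamma',f_k\rangle=0,\qquad\gamma=(\alpha,0),\quad\gamma'=(\alpha-\beta,\beta).$$

Choose $i$ with $\alpha_i\ne0$, and suppose that $\gamma'_j\ne0$ for some $j\ne n+i$. At each of the $4n$ neurons from Step 2, either $\gamma$ or $\gamma'$ satisfies (8). This contradicts Step 1. Hence $\alpha=\beta=\beta_ie_i$, and $\beta_i>0$ because features are nonnegative.

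By Lemma 5, $x'$ is a positive multiple of $x_i$. Linear independence makes this matching of samples a bijection. After rescaling, injectivity of $\rho\mapsto G_1(\rho)$ identifies the residuals. ∎

**Proof of Theorem 2(b).** The inputs are $\delta$-separated, since $1-(1+\delta^2)^{-2}\ge\delta^2$ for $\delta\le1/2$. Call a neuron *mixed* if it is active on some inputs and inactive on others.

**Step 1: few neurons are mixed.** Let $q_{*,\ell}$ be the features of the input $e_{n+1}$. Given the previous layer, $\|q_{*,\ell}\|^2$ has mean $\|q_{*,\ell-1}\|^2$. Likewise, $\|q_{i,\ell}-q_{*,\ell}\|^2$ has mean at most $\|q_{i,\ell-1}-q_{*,\ell-1}\|^2$. This follows from symmetry and
$$(\sigma(s)-\sigma(t))^2+(\sigma(-s)-\sigma(-t))^2\le(s-t)^2.$$
Apply Bernstein's inequality in each layer, allowing a deviation of $1/(2L)$ times the previous value. With probability at least $0.99$, all $q_{*,\ell}$ are nonzero and $\|q_{i,\ell}-q_{*,\ell}\|\le C\delta\|q_{*,\ell}\|$ for all $i,\ell$.

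Given such a layer, write $q_{i,\ell}=c_iq_{*,\ell}+q_i^\perp$ with $q_i^\perp\perp q_{*,\ell}$. For small $\delta$ we have $c_i\ge1/2$. A neuron $w$ of the next layer can be mixed only if
$$|\langle w,q_{*,\ell}\rangle|\le2\max_i|\langle w,q_i^\perp\rangle|.$$
The two sides are independent, so this has probability at most $C\delta\sqrt{\log n}$. By Markov's inequality and the upper bound on $m$, with probability at least $0.9$ the network has $s<n/4$ mixed neurons and no zero preactivation.

**Step 2: a deformation.** Write $E_\ell=E_\ell(r)$. Since $2s+1<n$, there are nonzero $a,b\in\mathbb R^n$ such that:

- $a$ is orthogonal to $(1,\dots,1)$ and to the rows of $W_\ell Q_{\ell-1}$ and $Q_\ell$ at all mixed neurons;
- $b$ is orthogonal to the rows of $W_{\ell+1}^\top E_{\ell+1}$ and $E_\ell$ at all mixed neurons.

For small $t$, let $H=I+tab^\top$. Then $H^{-\top}=I-t'ba^\top$ for a scalar $t'$. Replace the inputs $Q_{-1}$ by $Q_{-1}H$ and the residuals $E_{L+1}$ by $E_{L+1}H^{-\top}$. Suitable labels realize these residuals. By continuity, no activation pattern changes.

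We claim that every $Q_\ell$ becomes $Q_\ell H$ and every $E_\ell$ becomes $E_\ell H^{-\top}$. At an unmixed neuron, the pattern acts on a row as $0$ or as the identity, so it commutes with right multiplication. At a mixed neuron, the rows before and after masking are fixed by $H$ in the forward pass and by $H^{-\top}$ in the backward pass. The claim follows by induction over the layers.

Therefore every $G_\ell=E_\ell Q_{\ell-1}^\top$ is unchanged. The new inputs are $x_j+t\delta b_j\sum_ia_ie_i$, and their $(n+1)$th coordinate is still $1$. Distinct small values of $t$ thus give inequivalent batches. ∎

## D Proofs for the full error analysis

Write $X\lesssim_\Lambda Y$ if $X\le\Lambda^{C'}Y$ for a universal exponent $C'$. The constant $C$ in each theorem is chosen after all such exponents. We repeatedly use one consequence of Chebyshev's inequality. With high probability, polynomially many averages of $m$ conditionally independent terms of variance $\lesssim_\Lambda1$ all lie within $\lesssim_\Lambda m^{-1/2}$ of their conditional means.

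**Proof of Theorem 3.** Work on the events of Lemma 5 and of Lemma 6 below. With high probability, we also have $\|W_0\|,\|W_1\|\le C$ and $\max_k\|z_k\|\lesssim_\Lambda1$. By Lemma 3 and entrywise concentration of the second-moment matrix, we may further assume that
$$\frac1m\sum_k\varphi_{a,b}(z_k)^2\gtrsim_\Lambda\|(a,b)\|^2\quad\text{for all }a,b.\tag{9}$$
None of these events involves $\rho$. Hats will denote quantities computed from $\hat G_1,\hat G_2$.

**Step 1: row spaces.** Apply Lemma 6(iii) to $(\alpha_i\rho_i)_i$ for unit vectors $\alpha$. This gives $s_n(E_\ell(\rho))\gtrsim_\Lambda\sqrt m\min_i\|\rho_i\|$. By Lemma 6(i), the same bound holds for $G_\ell(\rho)$, which has rank $n$. Wedin's theorem provides orthonormal bases $V_0,V_1$ of the true row spaces with $\|\hat V_\ell-V_\ell\|_F\lesssim_\Lambda\varepsilon$. Define $\mathcal A,T_0,T_1$ from these bases. Lemma 6(i) gives $\|T_\ell^{\pm1}\|\lesssim_\Lambda1$.

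**Step 2: the kernel.** The exact rows $(u_k,v_k)$ have norm $\lesssim_\Lambda1$ before projection. So (5) and (9) show that (6) holds and that
$$\|\mathcal A(A,M)\|\gtrsim_\Lambda\|(a,b)\|\gtrsim_\Lambda\operatorname{dist}((A,M),\mathcal K).$$
Projection onto the unit ball is $1$-Lipschitz, and $(u,v)\mapsto(uu^\top,uv^\top)$ is Lipschitz on that ball. Hence
$$\|\hat{\mathcal A}-\mathcal A\|\le C\big(\|\hat V_1-V_1\|_F+\|W_1\|\,\|\hat V_0-V_0\|_F\big)\lesssim_\Lambda\varepsilon.$$
By the Davis–Kahan theorem, the projectors onto $\hat{\mathcal K}$ and $\mathcal K$ differ by $\lesssim_\Lambda\varepsilon$.

**Step 3: eigenvectors.** Couple the random draws by projecting the same Gaussian vectors onto $\hat{\mathcal K}$ and $\mathcal K$. By (6), the diagonals of $\Delta_1,\Delta_2$ have a covariance matrix whose norm and inverse norm are $\lesssim_\Lambda1$. Each entry therefore has conditional density $\lesssim_\Lambda1$ given all the others.

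With high probability, then, $\|\Delta_1\|$ and $\|\Delta_2^{\pm1}\|$ are $\lesssim_\Lambda1$, the diagonal entries of $\Delta_1\Delta_2^{-1}$ are $\gtrsim_\Lambda1$ apart, and $\|\hat M_j-M_j\|\lesssim_\Lambda\varepsilon$. By (7),
$$\|T_0^{-1}\hat M_1^\top\hat M_2^{-\top}T_0-\Delta_1\Delta_2^{-1}\|\lesssim_\Lambda\varepsilon.$$
The Gershgorin discs of the first matrix are disjoint, so its eigenvalues are real and simple. The eigenvalue equation shows that its $i$th unit eigenvector has all coordinates other than the $i$th of size $\lesssim_\Lambda\varepsilon$. The sign rule then gives $\big\|\hat q_i-q_{i,0}/\|q_{i,0}\|\big\|\lesssim_\Lambda\varepsilon$.

By Lemma 5, the minimizer in Step 4 of the algorithm is within $\lesssim_\Lambda\varepsilon$ of $x_i/\|q_{i,0}\|$. That vector has norm at least $1/2$, so normalization preserves the bound. ∎

**Proof of Theorem 4.** We use the following result [1, Theorem 5(a)]. Let $p=1$, fix a unit input, and let $\omega\le1/\operatorname{poly}(L,\log m)$. With probability at least $1-e^{-\Omega(m\omega^{2/3}L)}$, every perturbation of $W_1,\dots,W_L$ by matrices of operator norm at most $\omega$ changes the gradient of the output in these weights by at most $\omega^{1/3}L^3\operatorname{polylog}(m)$ times its initial value, both measured in Frobenius norm.

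**Step 1: the trajectory.** Let $\theta=(W_1,\dots,W_L)$, and let $J(\theta)$ be the Jacobian of the $np$ outputs. Put $J_0=J(\theta^{(0)})$ and $\Theta=J_0J_0^\top$. Since $J_0^\top\rho=(G_\ell(\rho))_{\ell=1}^L$, Lemma 6 gives
$$\|\Theta\|\le\frac{4nLm}p,\qquad\lambda:=\lambda_{\min}(\Theta)\ge\frac{s_n(Q_0)^2m}{4p}\gtrsim_\Lambda m.$$
Let $r^{(k)}$ be the stacked residual at step $k$. With high probability, $\|r^{(0)}\|\lesssim_\Lambda1$. We may thus fix $\omega=\Lambda^{C_1}m^{-1/2}$, with $C_1$ universal, so that $\omega\ge4\|J_0\|\|r^{(0)}\|/\lambda$.

Apply the quoted result to each input and each output coordinate, rescaled by $\sqrt p$. It gives $\|J(\theta)-J_0\|\lesssim_\Lambda m^{1/3}$ whenever $\|\theta-\theta^{(0)}\|_F\le\omega$.

Along a line segment, all preactivations are piecewise polynomial, so the chain rule holds almost everywhere. For a step inside the ball,
$$r^{(k+1)}=(I-h\Theta_k)r^{(k)},\qquad\Theta_k=\bar J_kJ(\theta^{(k)})^\top,$$
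where $\bar J_k$ is the average of $J$ over the step. Thus $\|\Theta_k-\Theta\|\lesssim_\Lambda m^{5/6}$, which is at most $\lambda/2$ for large $C$. By induction,
$$\|r^{(k)}\|\le(1-h\lambda/2)^k\|r^{(0)}\|,\qquad\|\theta^{(k+1)}-\theta^{(0)}\|_F\le2h\|J_0\|\sum_{j\le k}\|r^{(j)}\|\le\omega.$$

Put $\rho=-h\sum_{k<K}r^{(k)}$ and $\tau=\min(hK,1/m)$. Then $h\sum_{k<K}\|r^{(k)}\|\lesssim_\Lambda\tau$. Summing the updates gives
$$\|\hat G_\ell-G_\ell(\rho)\|\lesssim_\Lambda\tau m^{1/3}.\tag{10}$$

**Step 2: decoupling the initial outputs.** Let $\Pi$ project onto the column space of $Q_L$. Define $\tilde\Theta$ as $\Theta$, with $W_{L+1}$ replaced by $W_{L+1}(I-\Pi)$. With high probability, $\|W_{L+1}\Pi\|\lesssim_\Lambda1$. Lemma 6(ii) then gives $\|\tilde\Theta-\Theta\|\lesssim_\Lambda\sqrt m$. Set
$$\Psi=h\sum_{k<K}(I-h\tilde\Theta)^k,\qquad\tilde\rho=-\Psi r^{(0)}.$$
Telescoping the products of the matrices $I-h\Theta_j$ yields
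$$\|\rho-\tilde\rho\|\lesssim_\Lambda m^{5/6}h^2\sum_{k<K}k(1-h\lambda/2)^{k-1}\le m^{5/6}\min(hK,2/\lambda)^2\lesssim_\Lambda\tau m^{-1/6}.\tag{11}$$
Each eigenvalue $\mu$ of $\tilde\Theta$ lies in $(0,1/h]$ and is $\lesssim_\Lambda m$. The corresponding eigenvalue of $\Psi$ is
$$\frac{1-(1-h\mu)^K}{\mu}\ge\tfrac12\min(hK,1/\mu)\gtrsim_\Lambda\tau.$$

**Step 3: no cancellation over time.** Condition only on $W_0,\dots,W_L$ and $W_{L+1}(I-\Pi)$. This fixes $\Psi$ and $Q_L$, so we may restrict to the event that $\lambda_{\min}(\Psi)\gtrsim_\Lambda\tau$ and $s_n(Q_L)\gtrsim_\Lambda1$.

The vector $r^{(0)}$ is conditionally Gaussian with covariance $p^{-1}Q_L^\top Q_L\otimes I_p$. Every coordinate of $\tilde\rho$ is therefore Gaussian with standard deviation $\gtrsim_\Lambda\tau$. Whatever the means, $\min_i\|\tilde\rho_i\|\gtrsim_\Lambda\tau$ with high probability. By (11), the same holds for $\rho$. By (10), Theorem 3 applies with $\varepsilon\lesssim_\Lambda m^{-1/6}$. ∎

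### D.1 Proofs related to random initialization

Let $R_{i,\ell}=D_{i,L}W_L\cdots D_{i,\ell+1}W_{\ell+1}$, with $R_{i,L}=I$. Then $B_{i,\ell}=W_{L+1}R_{i,\ell}D_{i,\ell}$.

**Lemma 6.** *If $m\ge\Lambda^C$, the following hold with high probability.*

*(i) For $0\le\ell\le L$, the vectors $q_{i,\ell}$ are $c\delta/L$-separated and have norms in $[\frac12,2]$. Moreover, $s_n(Q_\ell)\gtrsim_\Lambda1$ and $s_n(P_\ell)\gtrsim_\Lambda\sqrt m$.*

*(ii) For $1\le\ell\le L$, the eigenvalues of $B_{i,\ell}B_{i,\ell}^\top$ lie in $[\frac m{4p},\frac mp]$, and $\|R_{i,\ell}\|\le CL$.*

*(iii) For $\ell=1,2$ and every $\rho$, we have $\|\sum_iB_{i,\ell}^\top\rho_i\|\gtrsim_\Lambda\sqrt m\,\|\rho\|$.*

**Proof. (i)** For unit vectors with inner product $s$, the expected inner product after one layer is [7]
$$\kappa(s)=\frac{\sqrt{1-s^2}+(\pi-\arccos s)s}{\pi}.$$
Here $\kappa(1)=1$ and $\kappa'(s)=1-\arccos(s)/\pi\in[0,1]$. Layerwise concentration therefore keeps all norms in $[\frac12,2]$. It also keeps all cosines within $\lesssim_\Lambda m^{-1/2}$ of the corresponding iterates of $\kappa$.

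Put $\theta_0=\delta/L$. For $s\ge\cos\theta_0$, we have $\kappa(s)\ge s$ and $1-\kappa(s)\ge(1-\theta_0/\pi)(1-s)$. The input cosines are at most $\cos\theta_0$. By monotonicity, their first $L+1$ iterates are at most $1-c\delta^2/L^2$. Cosines between hidden features are nonnegative, so the features are $c\delta/L$-separated.

Lemma 2 now shows that the conditional means of $Q_\ell^\top Q_\ell$ and $P_\ell^\top P_\ell/m$ have least eigenvalue $\gtrsim_\Lambda1$. Entrywise concentration completes the proof.

**(ii)** Fix $i$. Following [12], replace $W_\ell$ by $\Xi_\ell W_\ell\Xi_{\ell-1}$ for $1\le\ell\le L+1$. Here $\Xi_1,\dots,\Xi_L$ are independent uniform diagonal sign matrices, and $\Xi_0,\Xi_{L+1}$ are identities. The law of the weights is unchanged.

Given all original weights and the earlier signs, $\Xi_\ell$ makes the new pattern in layer $\ell$ uniform, unless an earlier feature vector is zero. The latter event has probability at most $(L+1)2^{-m}$. The interior signs cancel in $B_{i,\ell}$ and $R_{i,\ell}$. So, to bound their singular values, we may take the patterns to be independent fair bits, independent of the weights.

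In this model, each factor $DW$ or $DW^\top$ multiplies the squared norm of a fixed vector by $\frac2m\sum_kb_kg_k^2$, with independent fair bits $b_k$ and standard Gaussians $g_k$. The factor $DW_{L+1}^\top$ contributes an additional $m/(2p)$. Each such sum lies in $1\pm1/(100L)$ with probability at least $1-2e^{-cm/L^2}$. A $\frac14$-net of the unit sphere in $\mathbb R^p$ gives the claim for $B_{i,\ell}$.

For $R_{i,\ell}$, split the coordinates into $O(L^2)$ blocks of size at most $c'm/L^2$. A $\frac12$-net bounds the norm on each block by $3$. Cauchy–Schwarz then gives $\|R_{i,\ell}\|\le CL$.

**(iii)** Let $W=W_{\ell+1}$, and let $\nu$ be the variance of its entries. Let $\Pi$ project onto the column space of $Q_\ell$. With an independent copy $W^\circ$ of $W$, set
$$\tilde W=W(I-\Pi)+W^\circ\Pi,\qquad\tilde B_i=B_{i,\ell+1}\tilde WD_{i,\ell}.$$
Condition on $W\Pi$ and the other weight matrices. This fixes $P_\ell$ and the $B_{i,\ell+1}$, while $\tilde W$ still has independent $\mathcal N(0,\nu)$ entries. When the fixed matrices satisfy (i) and (ii),
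$$\mathbb E\Big\|\sum_i\tilde B_i^\top\rho_i\Big\|^2=\nu\sum_k\Big\|\sum_i(P_\ell)_{ki}B_{i,\ell+1}^\top\rho_i\Big\|^2\ge\frac{s_n(P_\ell)^2}{2p}\|\rho\|^2.$$
Each entry of the $np\times np$ matrix of this random quadratic form is a sum of $m$ independent terms of bounded variance. Entrywise concentration proves (iii) for the $\tilde B_i$.

It remains to bound $B_{i,\ell}-\tilde B_i=B_{i,\ell+1}(W-W^\circ)\Pi D_{i,\ell}$. Given the hidden weights, the matrix $B_{i,\ell+1}WQ_\ell=W_{L+1}R_{i,\ell}Q_\ell$ has centered Gaussian entries of variance $O(L^2)$. Given all original weights, $B_{i,\ell+1}W^\circ Q_\ell$ has centered Gaussian entries of variance $O(1)$. Since $\Pi=Q_\ell(Q_\ell^\top Q_\ell)^{-1}Q_\ell^\top$, we obtain $\|B_{i,\ell}-\tilde B_i\|\lesssim_\Lambda1$ with high probability. For large $C$, this is negligible compared with the lower bound just proved. ∎

## E Proofs for Section 4

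**Proof of Corollary 1.** Fix $(i,j)\ne(i',j')$. Let $\Pi$ project $\mathbb R^d$ onto the orthogonal complement of $x_i$ and $x_{i'}+\bar\sigma_{j'}\xi_{i'j'}$. It has rank at least $d-2$ and is independent of $\xi_{ij}$. With probability $1-Ce^{-cd}$, we have $\|\Pi\xi_{ij}\|\ge\sqrt d/2$ and $\|\xi_{ij}\|\le2\sqrt d$. Then $\|X_{ij}\|\le3(1+\bar\sigma_j)\sqrt d$, and
$$\sin\angle(X_{ij},X_{i'j'})\ge\frac{\bar\sigma_j\|\Pi\xi_{ij}\|}{\|X_{ij}\|}\ge\frac{\min(\bar\sigma_{\min},1)}{12}.$$
A union bound gives this for all pairs with high probability.

Condition on the noise. The residuals are
$$r_{ij}=\beta(\bar\sigma_j)\,\bar\sigma_j\big(\bar\sigma_jS(X_{ij})+\xi_{ij}\big).$$
They satisfy Assumption 1, because the output has a density whenever the last feature vector is nonzero. Theorem 1, with batch size $nN$, recovers the pairs $(X_{ij},r_{ij})$ up to scale. The last coordinate of $X_{ij}$ fixes the scale, and the preceding one gives $\bar\sigma_j$. The formula for $r_{ij}$ then gives $\xi_{ij}$. Subtracting $\bar\sigma_j\xi_{ij}$ from the first $d$ coordinates of $X_{ij}$ gives $x_i$. ∎
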